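\documentclass[a4paper,11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{stmaryrd}
\usepackage{fullpage}

\newcommand{\U}{\mathcal{U}}
\newcommand{\upto}{\upharpoonright}
\newcommand{\MLR}{\mathrm{MLR}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\cs}{2^{\omega}}
\newcommand{\str}{2^{<\omega}}
\newcommand{\llb}{\llbracket}
\newcommand{\rrb}{\rrbracket}
\newcommand{\Kl}{K^{(\ell)}}
\newcommand{\ia}{\mathsf{a}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{que}[thm]{Question}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\title{The Levin-Schnorr Theorem for Sub-additive Length Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fraize and Porter defined a prefix-free complexity $\Kl$ in which programs are charged according to a computable generalized length function $\ell$. They characterized randomness for computable Bernoulli measures in terms of $\Kl$ when each bit has a fixed cost. We determine how far their theorem extends among sub-additive length functions. For such $\ell$ and a real $s>0$, the Levin-Schnorr theorem holds with $s\Kl$ in place of $K$ for all continuous computable measures if and only if there are $\Theta(2^{st})$ strings of cost at most $t$. It holds for all computable measures if and only if $s\Kl=K+O(1)$. The two conditions are not equivalent. Under the first, $s\Kl-K$ is bounded by a constant multiple of the inverse Ackermann function of $K$, and we construct a length function for which this order is attained on infinitely many strings.
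\end{abstract}

\maketitle

\section{Introduction}

The Levin-Schnorr theorem identifies the Martin-L\"of random sequences for a computable measure $\mu$ as those $X$ with $K(X\upto n)\geq-\log\mu(X\upto n)-O(1)$, where $K$ is prefix-free Kolmogorov complexity. Fraize and Porter \cite{FP16} asked what becomes of this theorem when a program $\tau$ is charged a cost $\ell(\tau)$ in place of its length. They introduced \emph{generalized length functions} $\ell$, which are computable and strictly increasing along prefixes, and observed that the resulting complexity $\Kl$ satisfies the invariance theorem when $\ell$ is sub-additive. Their main theorem concerns the additive functions $\ell_\alpha$, for which one bit costs $1$ and the other a computable real $\alpha\geq1$. It says that a suitable multiple of $K^{(\ell_\alpha)}$ can replace $K$ in the Levin-Schnorr theorem for computable Bernoulli measures.

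Here we take up their question for all sub-additive generalized length functions. For such an $\ell$ and a real $s>0$, consider the statement
\begin{equation}\label{eq-LS}
\text{for all $X$:}\qquad X\in\MLR_\mu\iff s\Kl(X\upto n)\geq-\log\mu(X\upto n)-O(1).\tag{LS}
\end{equation}
Let $N_\ell(t)$ be the number of strings of cost at most $t$. Our main result (Theorem \ref{thm-main}) is that
\[
\text{\eqref{eq-LS} holds for every continuous computable measure $\mu$}\iff N_\ell(t)=\Theta(2^{st}).
\]
This enlarges both the class of length functions and the class of measures in the theorem of Fraize and Porter, and it adds a converse. The converse concerns the whole class of continuous computable measures. We do not claim it for a single Bernoulli measure.

We also show that \eqref{eq-LS} holds for every computable measure, with atoms allowed, if and only if $s\Kl=K+O(1)$ (Theorem \ref{thm-atoms}). The functions $\ell_\alpha$ satisfy this identity, so for them \eqref{eq-LS} is the classical theorem in different units. The main result cannot be explained in this way. The condition $N_\ell(t)=\Theta(2^{st})$ implies
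\[
K-O(1)\leq s\Kl\leq K+O(\ia(K)),
\]
where $\ia$ is the inverse Ackermann function, and there is an $\ell$ satisfying the condition for which the last term cannot be improved (Theorem \ref{thm-gap}). For that $\ell$, statement \eqref{eq-LS} is true for all continuous computable measures and false for some computable measure with atoms.

The closest earlier work is \cite{FP16}. Coding with additive letter costs is classical; see Krause \cite{Kra62} and, for infinite alphabets, Golin and Li \cite{GL08}. These arguments use the fact that $2^{-s\ell}$ is a measure, which fails for general sub-additive $\ell$. Yokoyama \cite{Yok13} proved an abstract Levin-Schnorr duality between classes of complexity functions and classes of tests, but he does not address which program costs yield Martin-L\"of randomness. Our converse is in the spirit of the no-gap theorem of Bienvenu and Downey \cite{BD09,BDMN15}, by which $K(X\upto n)\geq n-h(n)-O(1)$ does not imply randomness for any $h$ tending to infinity. Techniques taken from other sources are credited where they are used.

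Section \ref{sec-background} collects the standard facts we need. Section \ref{sec-glf} introduces the growth condition and derives from it a KC theorem for requests of non-decreasing length. Section \ref{sec-MLR} contains the two characterizations, together with a short answer to the question left open in \cite{FP16}. Section \ref{sec-gap} proves the inverse Ackermann bounds.

\section{Background}\label{sec-background}

\subsection{Notation}
We write $\str$ for the set of binary strings, $\epsilon$ for the empty string, $\sigma\tau$ for concatenation, and $\sigma\preceq\tau$ when $\sigma$ is a prefix of $\tau$. Two strings are \emph{comparable} if one is a prefix of the other. The first $n$ bits of a string or sequence $X$ form $X\upto n$, and $\#_i(\sigma)$ counts the occurrences of the bit $i$ in $\sigma$. The cylinder of $\sigma$ in $\cs$ is $\llb\sigma\rrb$, and $\llb S\rrb=\bigcup_{\sigma\in S}\llb\sigma\rrb$. Logarithms are binary, $-\log0=\infty$, and $F^m$ denotes the $m$-th iterate of a function $F$. Our general reference is \cite{DH10}.

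\subsection{Computable measures on $\cs$}
All measures are probability measures. We abbreviate $\mu(\llb\sigma\rrb)$ and $\mu(\llb S\rrb)$ to $\mu(\sigma)$ and $\mu(S)$. A measure is \emph{computable} if $\mu(\sigma)$ is a computable real uniformly in $\sigma$, and \emph{continuous} if it has no atoms. By compactness, a continuous measure satisfies $\max_{|\sigma|=n}\mu(\sigma)\to0$. For $p\in(0,1)$, the Bernoulli measure $\mu_p(\sigma)=p^{\#_1(\sigma)}(1-p)^{\#_0(\sigma)}$ is continuous. We put $\lambda=\mu_{1/2}$.

\subsection{Martin-L\"of randomness and Kolmogorov complexity}
A \emph{$\mu$-Martin-L\"of test} is a uniformly effectively open sequence $(\U_k)$ with $\mu(\U_k)\leq2^{-k}$. The class $\MLR_\mu$ consists of the sequences that lie in $\bigcap_k\U_k$ for no such test. Fix a prefix-free machine $U$ that is universal in the following sense: for each prefix-free machine $M$ there is a string $\rho_M$ with $U(\rho_M\tau)=M(\tau)$ for all $\tau$. Let $K(x)=\min\{|\tau|:U(\tau)=x\}$.

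We use two standard facts. By the \emph{KC theorem}, if $(r_i,x_i)$ is a computable sequence in $\omega\times\str$ with $\sum_i2^{-r_i}<\infty$, then $K(x_i)\leq r_i+O(1)$. By the \emph{coding theorem}, if $m:\str\to\mathbb{R}^{\geq0}$ is summable and uniformly left-c.e., then $K\leq-\log m+O(1)$.

\begin{thm}[Levin \cite{Lev74}, Schnorr; see \cite{Cha75}]\label{thm-classical}
Let $\mu$ be a computable measure. Then $X\in\MLR_\mu$ if and only if $K(X\upto n)\geq-\log\mu(X\upto n)-O(1)$.
\end{thm}

\section{Sub-additive length functions and their growth}\label{sec-glf}

\begin{dfn}[\cite{FP16}]
A \emph{generalized length function} (g.l.f.) is a computable map $\ell:\str\to\mathbb{R}^{\geq0}$ with $\ell(\epsilon)=0$ and $\ell(\sigma)<\ell(\tau)$ whenever $\sigma$ is a proper prefix of $\tau$. It is \emph{sub-additive} if $\ell(\sigma\tau)\leq\ell(\sigma)+\ell(\tau)$ for all $\sigma,\tau$. We set $\Kl(x)=\inf\{\ell(\tau):U(\tau)=x\}$.
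\end{dfn}

Throughout, $\ell$ is a sub-additive g.l.f., and we call $\ell(\tau)$ the \emph{cost} of $\tau$. Sub-additivity gives \emph{invariance}: if $M$ is a prefix-free machine and $M(\tau)=x$, then $\Kl(x)\leq\ell(\tau)+\ell(\rho_M)$. It also shows that appending one bit raises the cost by at most $B=\max\{\ell(0),\ell(1)\}$.

The \emph{boundary} of a finite prefix-closed set $T$ is the set of minimal strings outside $T$. It is prefix-free, it has $|T|+1$ elements, and its cylinders cover $\cs$.

\subsection{Exact growth rates}\label{subsec-growth}

\begin{dfn}
Let $N_\ell(t)=|\{\tau:\ell(\tau)\leq t\}|$. We say that $\ell$ has \emph{exact growth rate} $s>0$ if $N_\ell(t)2^{-st}$ stays between two positive constants for all $t\geq0$.
\end{dfn}

The first examples are the functions $\ell_\alpha(\sigma)=\#_1(\sigma)+\alpha\,\#_0(\sigma)$ of \cite{FP16}, for computable $\alpha\geq1$. Write $K^{(\alpha)}$ for $K^{(\ell_\alpha)}$. Let $p_\alpha\in[1/2,1)$ solve $p^\alpha=1-p$ and put $s_\alpha=-\log p_\alpha$, so that $\mu_{p_\alpha}(\sigma)=2^{-s_\alpha\ell_\alpha(\sigma)}$. The strings in the boundary of $\{\tau:\ell_\alpha(\tau)\leq t\}$ have costs in $(t,t+\alpha]$, and their measures add up to $1$. Hence $\ell_\alpha$ has exact growth rate $s_\alpha$.

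For a different example, put
\[
\ell(\sigma)=|\sigma|+\frac{|\#_1(\sigma)-\#_0(\sigma)|}{4\sqrt{|\sigma|}}\qquad(\sigma\neq\epsilon).
\]
The second term is sub-additive and drops by at most $3/8$ when a bit is appended. By Chebyshev's inequality it is at most $1/2$ for at least three quarters of the strings of each length. So $\ell$ is a sub-additive g.l.f.\ of exact growth rate $1$. Since $\ell(0^n)=n+\sqrt n/4$, it is not within a constant of any additive function. By contrast, the sub-additive g.l.f.\ $|\sigma|+\log(1+|\sigma|)$ has no exact growth rate.

\subsection{Some inequalities involving cost}\label{subsec-ineq}

Suppose that $\ell$ has exact growth rate $s$. By diagonalization, choose a computable $\xi\in(0,1)$ different from all the numbers $\ell(\tau)-n$ with $n\in\omega$. Then $\ell(\tau)\leq n+\xi$ is decidable, so the finite tree $\{\tau:\ell(\tau)\leq n+\xi\}$ can be computed from $n$. Since $\frac1n\log N_\ell(n+\xi)=s+O(1/n)$, the real $s$ is computable. Therefore $s\ell$ is a sub-additive g.l.f.\ of exact growth rate $1$, and $K^{(s\ell)}=s\Kl$. Whenever $\ell$ is known to have exact growth rate $s$, we may thus rescale so that $s=1$.

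\emph{For the rest of this section, $\ell$ has exact growth rate $1$.} Define the \emph{weight} of a string and of a set of strings by
\[
w(\tau)=2^{-\ell(\tau)},\qquad w(P)=\sum_{\tau\in P}w(\tau).
\]
Then $w(\sigma\tau)\geq w(\sigma)w(\tau)$. With $\xi$ chosen as above, let $L_n$ be the boundary of $\{\tau:\ell(\tau)\leq n+\xi\}$. The finite sets $L_n$ can be computed from $n$. There are an integer $b\geq1$ and a rational $c\in(0,1)$ such that for all $n$,
\begin{equation}\label{eq-layers}
n<\ell(\tau)\leq n+b\quad\text{for }\tau\in L_n,\qquad\text{and}\qquad w(L_n)\geq c.
\end{equation}
If $m\leq n$, then no member of $L_n$ is a proper prefix of a member of $L_m$.

\begin{prop}\label{prop-kraft}
Every prefix-free set $P$ satisfies $w(P)\leq1$. Consequently $K\leq\Kl+O(1)$.
\end{prop}

\begin{proof}
We use McMillan's argument \cite{McM56}. We may assume that $P$ is finite, with all costs at most $t$. The $|P|^k$ concatenations of $k$ members of $P$ are distinct and have cost at most $kt$. So
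\[
w(P)^k\leq\sum_{\ell(\tau)\leq kt}w(\tau)\leq\sum_{n\leq kt}2^{-n}N_\ell(n+1)=O(k),
\]
which forces $w(P)\leq1$. Now $m(x)=w(\{\tau:U(\tau)=x\})$ is summable and uniformly left-c.e., and $m(x)\geq2^{-\Kl(x)}$. The coding theorem gives the second assertion.
\end{proof}

\subsection{A KC theorem for non-decreasing requests}

\begin{thm}[Monotone KC theorem]\label{thm-KC}
Let $\ell$ have exact growth rate $1$, and let $(r_i,x_i)_{i\in\omega}$ be a computable sequence in $\omega\times\str$ with $r_0\leq r_1\leq\cdots$ and $\sum_i2^{-r_i}<\infty$. Then $\Kl(x_i)\leq r_i+O(1)$.
\end{thm}

Theorem \ref{thm-gap} will show that the hypothesis $r_0\leq r_1\leq\cdots$ cannot be dropped. The difficulty is that $w$ need not be a measure. Using $z$ as a program makes all its extensions unavailable, and the quantity
\[
w^*(z)=\sup\{w(Q):Q\text{ is a prefix-free set of extensions of }z\}
\]
may be far larger than $w(z)$. Its definition only gives approximations from below, so a program that looks harmless now might block most of the later ones. The next lemma overcomes this with a finite certificate for an \emph{upper} bound on $w^*(z)$. The certificate is a heavy set of strings for which $z$ can serve as an end marker.

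\begin{lem}\label{lem-select}
Given a finite prefix-free set $Z$ with $m\geq1$ elements, we can compute some $z\in Z$ with $w^*(z)\leq2/(cm)$.
\end{lem}

\begin{proof}
Compute an integer $d>b+\max_{z\in Z}\ell(z)$, and put $A_i=L_{id}$ for $0\leq i<m$. These sets are pairwise disjoint by \eqref{eq-layers}. Say that $\tau\in A_i$ \emph{excludes} $z\in Z$ if $\sigma z\preceq\tau$ for some $j<i$ and some $\sigma\in A_j$. Since $A_j$ and $Z$ are prefix-free, each $j$ accounts for at most one $z$. So $\tau\in A_i$ excludes at most $i$ members of $Z$.

Let $A(z)$ be the set of $\tau\in\bigcup_{i<m}A_i$ that do not exclude $z$. Then
\[
\sum_{z\in Z}w(A(z))\geq\sum_{i<m}(m-i)\,w(A_i)>\frac{cm^2}{2}.
\]
Hence some $z$ has $w(A(z))>cm/2$, and we can find one effectively.

We claim that $\sigma z$ and $\tau z$ are incomparable for distinct $\sigma,\tau\in A(z)$. This is clear if $\sigma$ and $\tau$ lie in the same $A_i$. Suppose that $\sigma\in A_j$ and $\tau\in A_i$ with $j<i$. If $\sigma z$ is comparable with $\tau z$, then it is comparable with $\tau$. But
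\[
\ell(\sigma z)\leq jd+b+\ell(z)<id<\ell(\tau),
\]
so $\sigma z\preceq\tau$. Then $\tau$ excludes $z$, a contradiction.

Let $Q$ be any prefix-free set of extensions of $z$. By the claim, the strings $\tau q$ with $(\tau,q)\in A(z)\times Q$ are pairwise incomparable. Proposition \ref{prop-kraft} gives $w(A(z))\,w(Q)\leq1$, so $w(Q)\leq2/(cm)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-KC}]
After adding a constant to all the $r_i$, we may assume that $\sum_i2^{-r_i}\leq c^3/8$. We compute pairwise incomparable strings $z_i\in L_{r_i}$ such that
\[
w^*(z_i)\leq4c^{-2}2^{-r_i}.
\]
Suppose that $z_j$ has been chosen for $j<i$. Since $r_j\leq r_i$, a member of $L_{r_i}$ that is comparable with $z_j$ extends $z_j$. All such members together have weight at most $\sum_{j<i}w^*(z_j)\leq c/2$. The set $Z$ of the remaining members of $L_{r_i}$ thus has weight at least $c/2$, and so $|Z|\geq c\,2^{r_i}/2$. Lemma \ref{lem-select} yields $z_i\in Z$ with the required bound.

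The machine that maps $z_i$ to $x_i$ is prefix-free, and $\ell(z_i)\leq r_i+b$. Invariance completes the proof.
\end{proof}

Under an additional hypothesis the order of the requests is immaterial. The proof is the usual interval construction for unequal letter costs; compare \cite{Kra62}.

\begin{prop}\label{prop-cover}
Suppose in addition that there is $\delta>0$ with $w(C)\geq\delta$ for every finite $C$ such that $\llb C\rrb=\cs$. Then $\Kl=K+O(1)$. In particular, $s_\alpha K^{(\alpha)}=K+O(1)$ for computable $\alpha\geq1$.
\end{prop}

\begin{proof}
Fix $e\in\omega$ with $2^{1-e}<\delta$. We serve the requests $(|p|+e,U(p))$, $p\in\dom(U)$, as they appear. We keep a clopen lexicographic initial segment $I$ of $\cs$ that contains the cylinders of all programs chosen so far. It will be covered by a finite set of weight at most $2\sum2^{-r}$, the sum being over the requests $(r,x)$ already served.

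Given a new request $(r,x)$, at least two members of $L_r$ have cylinders not contained in $I$. Otherwise $\cs$ would have a finite cover of weight at most $2^{1-e}$. The second of them from the left has its cylinder disjoint from $I$. Make it a program for $x$, extend $I$ to the end of its cylinder, and add both members to the cover. This gives $\Kl\leq K+O(1)$, and Proposition \ref{prop-kraft} gives the reverse inequality. For $\ell=s_\alpha\ell_\alpha$ we have $w=\mu_{p_\alpha}$, so we can take $\delta=1$.
\end{proof}

\section{$\Kl$-incompressibility and randomness}\label{sec-MLR}

We return to an arbitrary sub-additive g.l.f.\ $\ell$ and an arbitrary real $s>0$, not assumed to be computable.

\begin{dfn}
A sequence $X$ is \emph{$(\ell,s,\mu)$-incompressible} if
\[
s\Kl(X\upto n)\geq-\log\mu(X\upto n)-O(1).
\]
\end{dfn}

Thus \eqref{eq-LS} says that $\MLR_\mu$ is the class of $(\ell,s,\mu)$-incompressible sequences.

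\begin{thm}\label{thm-main}
For a sub-additive g.l.f.\ $\ell$ and a real $s>0$, the following are equivalent.
\begin{enumerate}[(i)]
\item $\ell$ has exact growth rate $s$.
\item Statement \eqref{eq-LS} holds for every continuous computable measure $\mu$.
\end{enumerate}
\end{thm}

The implication from (ii) to (i) rests on two lemmas, one for each way in which (i) can fail. Let $h\in(0,\infty]$ be the supremum of $(\log|P|)/t$ over all finite nonempty prefix-free sets $P$ and all rationals $t>\max_{\tau\in P}\ell(\tau)$. If $h$ is finite, it is left-c.e. By considering the boundaries of finite prefix-closed subsets of $\{\tau:\ell(\tau)\leq t\}$, we obtain
\begin{equation}\label{eq-h}
N_\ell(t)\leq2^{h(t+B)}.
\end{equation}

\begin{lem}\label{lem-fast}
If $h>s$, then no sequence is $(\ell,s,\lambda)$-incompressible.
\end{lem}

\begin{proof}
Take a finite prefix-free $P$ with all costs at most $t$ and $|P|>2^{st}$. Replace $P$ by the set of its $m$-fold concatenations and $t$ by $mt$, for large $m$. We then have $|P|>2^k$ for some integer $k>st$. Use $2^k$ members of $P$ to encode blocks of $k$ bits, and one further member as an end marker. By invariance, $s\Kl(X\upto kn)\leq stn+O(1)$ for every $X$, while $-\log\lambda(X\upto kn)=kn$.
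\end{proof}

\begin{lem}\label{lem-slow}
If $h\leq s$ and $\liminf_{t\to\infty}N_\ell(t)2^{-st}=0$, then there are a continuous computable measure $\mu$ and an $(\ell,s,\mu)$-incompressible sequence $X\notin\MLR_\mu$.
\end{lem}

\begin{proof}
There is a left-c.e.\ real $s'\in(0,s]$ with $\liminf_tN_\ell(t)2^{-s't}=0$. Indeed, if $h=s$, take $s'=s$. Otherwise take a rational in $(h,s)$ and use \eqref{eq-h}. As $N_\ell$ is non-decreasing, the lower limit is also $0$ along the integers.

We compute integers $0=n_0<n_1<\cdots$ and $t_1,t_2,\ldots$ such that for $k\geq1$,
\begin{equation}\label{eq-tk}
N_\ell(t_k)\leq2^{n_k-k-1}\qquad\text{and}\qquad n_k+k<s't_k.
\end{equation}
Suitable values exist: take a large $t_k$ with $N_\ell(t_k)2^{-s't_k}\leq2^{-2k-2}$, and let $n_k=\lceil s't_k\rceil-k-1$. They can be found because both conditions are c.e. For the first, note that $N_\ell(t)\leq m$ holds exactly when some prefix-closed set of at most $m$ strings has a boundary on which $\ell>t$.

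Put $M_k=2^{n_k-n_{k-1}}$ and
\[
C_k=\{1^i0:i<2M_k-1\}\cup\{1^{2M_k-1}\}.
\]
This is a prefix-free set of $2M_k$ words whose cylinders cover $\cs$. Let $\mu$ be the distribution of the concatenation of independent uniformly chosen words from $C_1,C_2,\ldots$. It is computable and continuous. Call the words $1^i0\in C_k$ with $i<M_k$ \emph{short}. The sequences whose first $k$ words are short form a clopen set of measure $2^{-k}$. So a sequence $X$ consisting entirely of short words is not in $\MLR_\mu$. A prefix $\sigma$ of such an $X$ consists of some number $k$ of complete words followed by $1^i$ with $i<M_{k+1}$. Hence
\begin{equation}\label{eq-comb}
\mu(\sigma)=2^{-n_k-k}\,\frac{2M_{k+1}-i}{2M_{k+1}}\geq2^{-n_k-k-1}.
\end{equation}

Now choose $X$ by picking each word independently and uniformly among the short ones. A given string containing exactly $k$ complete words is a prefix of $X$ with probability at most $2^{-n_k}$. At most $N_\ell(t_k)$ strings $\sigma$ have $\Kl(\sigma)<t_k$. Since $\sum_{k\geq1}N_\ell(t_k)2^{-n_k}\leq1/2$, there is an $X$ such that, for every $k\geq1$, every prefix $\sigma$ with exactly $k$ complete words has $\Kl(\sigma)\geq t_k$. By \eqref{eq-tk} and \eqref{eq-comb},
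\[
s\Kl(\sigma)\geq n_k+k\geq-\log\mu(\sigma)-1.
\]
These inequalities also hold for $k=0$, so $X$ is $(\ell,s,\mu)$-incompressible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
(ii)$\Rightarrow$(i): Since $\MLR_\lambda\neq\emptyset$, Lemma \ref{lem-fast} gives $h\leq s$. Then $N_\ell(t)2^{-st}$ is bounded above by \eqref{eq-h}, and it is bounded away from $0$ by Lemma \ref{lem-slow}.

(i)$\Rightarrow$(ii): We may assume that $s=1$. Every $X\in\MLR_\mu$ is $(\ell,1,\mu)$-incompressible by Proposition \ref{prop-kraft} and Theorem \ref{thm-classical}.

Suppose that $X\in\bigcap_k\U_k$ for a $\mu$-Martin-L\"of test $(\U_k)$. Computably enumerate pairs $(k_i,\sigma_i)$, without repetition, so that for each $k$ the set $\{\sigma_i:k_i=k\}$ is prefix-free and generates $\U_{2k}$. Then $\sum_i2^{k_i}\mu(\sigma_i)\leq2$. We turn these pairs into requests of non-decreasing length by splitting them into small pieces. A similar splitting of a series appears in \cite[Corollary 2.4]{BDMN15}.

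At step $i$, let $R$ be the largest length requested so far, or $0$ if $i=0$. Search for some $n\geq|\sigma_i|$ and for integers $r(\rho)\geq R$, one for each extension $\rho$ of $\sigma_i$ of length $n$, such that
\begin{equation}\label{eq-split}
2^{k_i}\mu(\rho)<2^{-r(\rho)}\quad\text{for each }\rho,\qquad\sum_\rho2^{-r(\rho)}<2^{k_i+1}\mu(\sigma_i)+2^{-i}.
\end{equation}
These conditions are c.e. To see that they can be met, use the continuity of $\mu$ to take $n$ so large that $2^{k_i}\mu(\rho)<2^{-R}$ for all $\rho$. If $\mu(\rho)>0$, let $r(\rho)$ be the largest integer satisfying the first inequality. If $\mu(\rho)=0$, let $r(\rho)$ be sufficiently large. When the search ends, issue the requests $(r(\rho),\rho)$ in non-decreasing order of $r(\rho)$.

By \eqref{eq-split}, Theorem \ref{thm-KC} applies to the resulting sequence of requests. So each $\rho$ requested at step $i$ satisfies $\Kl(\rho)\leq r(\rho)+O(1)$, where $r(\rho)<-\log\mu(\rho)-k_i$. For every $k$, some step with $k_i=k$ requests a prefix of $X$. Therefore $X$ is not $(\ell,1,\mu)$-incompressible.
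\end{proof}

Taking $\mu=\mu_{p_\beta}$ gives the next corollary. Its special case $\ell=\ell_\alpha$, in which $s_\beta/s=\log p_\beta/\log p_\alpha$, is the main theorem of \cite{FP16}.

\begin{cor}
Let $\ell$ be a sub-additive g.l.f.\ of exact growth rate $s$, and let $\beta\geq1$ be computable. Then $X\in\MLR_{\mu_{p_\beta}}$ if and only if $\Kl(X\upto n)\geq(s_\beta/s)\,\ell_\beta(X\upto n)-O(1)$.
\end{cor}

Continuity was needed to split the requests. When atoms are allowed, the criterion changes.

\begin{thm}\label{thm-atoms}
For a sub-additive g.l.f.\ $\ell$ and a real $s>0$, statement \eqref{eq-LS} holds for every computable measure if and only if $s\Kl=K+O(1)$.
\end{thm}

\begin{proof}
Sufficiency follows from Theorem \ref{thm-classical}. Assume \eqref{eq-LS} for all computable measures. Theorem \ref{thm-main} and Proposition \ref{prop-kraft} give $K\leq s\Kl+O(1)$. Suppose that $s\Kl-K$ is unbounded above.

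Let $\tau_0,\tau_1,\ldots$ be a computable enumeration of $\dom(U)$ without repetition. Put $a_i=2^{-|\tau_i|-1}$, so that $\sum_ia_i\leq1/2$. The formula
\[
\mu(1^{i_1}0\cdots1^{i_k}0\,1^m)=a_{i_1}\cdots a_{i_k}\Bigl(1-\sum_{i<m}a_i\Bigr)
\]
defines a computable measure. The sequences with at least $k$ zeros form an effectively open set of measure at most $2^{-k}$. So no sequence with infinitely many zeros is in $\MLR_\mu$.

By our supposition, we can choose $i_1,i_2,\ldots$ successively so that
\[
s\Kl(U(\tau_{i_k}))\geq\sum_{j\leq k}(|\tau_{i_j}|+1).
\]
Indeed, let $\tau_{i_k}$ be a shortest program for a string on which $s\Kl-K$ is large enough. Put $X=1^{i_1}01^{i_2}0\cdots$. A single partial computable function maps each prefix $\sigma$ of $X$ with exactly $k\geq1$ zeros to $U(\tau_{i_k})$. By invariance,
\[
s\Kl(\sigma)\geq-\log(a_{i_1}\cdots a_{i_k})-O(1)\geq-\log\mu(\sigma)-O(1),
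\]
with constants independent of $\sigma$. Thus $X$ is $(\ell,s,\mu)$-incompressible but not in $\MLR_\mu$, a contradiction.
\end{proof}

Fraize and Porter call $X$ \emph{$(\alpha,\beta)$-incompressible} if $K^{(\alpha)}(X\upto n)\geq\ell_\beta(X\upto n)-O(1)$. They proved the following statement for $\beta=1$ and asked whether it holds for $\beta>1$. It needs only Proposition \ref{prop-kraft}.

\begin{cor}
For computable $\alpha>\beta\geq1$, some $(\alpha,\beta)$-incompressible sequence is Martin-L\"of random for no computable measure.
\end{cor}

\begin{proof}
Every computable measure has a test consisting of dense open sets, since we can effectively extend any string to one of arbitrarily small measure. By the Baire category theorem, some $Z$ is random for no computable measure. Take $Y\in\MLR_{\mu_{p_\beta}}$, and obtain $X$ from $Y$ by writing $Z(k)$ in position $2^k$ for each $k$. If $X$ were random for a computable measure, then $Z$ would be random for the projection of that measure to these positions, which is computable. Next,
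\[
s_\alpha K^{(\alpha)}(X\upto n)\geq K(X\upto n)-O(1)\geq K(Y\upto n)-O(\log n)\geq s_\beta\,\ell_\beta(X\upto n)-O(\log n).
\]
Since $s_\beta>s_\alpha$ and $\ell_\beta(X\upto n)\geq n$, the sequence $X$ is $(\alpha,\beta)$-incompressible.
\end{proof}

\section{The gap between $\Kl$ and $K$}\label{sec-gap}

It remains to compare the criteria of Theorems \ref{thm-main} and \ref{thm-atoms}. We use the following version of the Ackermann hierarchy and its inverse:
\[
F_0(u)=u+1,\qquad F_{d+1}(u)=F_d^{\,u+1}(u+1),\qquad\ia(n)=\min\{d\geq1:F_d(d)>n\}.
\]
We have $F_d(u)>u$, and $F_d(u)$ is increasing in both arguments.

\begin{thm}\label{thm-gap}\leavevmode
\begin{enumerate}[(i)]
\item If $\ell$ is a sub-additive g.l.f.\ of exact growth rate $s$, then for all $x$,
\[
K(x)-O(1)\leq s\Kl(x)\leq K(x)+O(\ia(K(x))).
\]
\item There is a rational-valued sub-additive g.l.f.\ $\ell$ of exact growth rate $1$ such that
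\[
\Kl(x)\geq K(x)+\tfrac15\,\ia(K(x))\quad\text{for infinitely many }x.
\]
\end{enumerate}
\end{thm}

\subsection{The upper bound}

We build programs by concatenating members of the sets $L_n$. Each factor loses a constant, so we want to use few factors. They are organized by a shallow tree, in the manner of the inverse Ackermann decompositions of Yao \cite{Yao82} and of Alon and Schieber \cite{AS87}.

\begin{lem}\label{lem-tree}
There is a tree on $\omega$ with root $0$ and a computable parent function $\pi$, with $\pi(t)<t$ for $t>0$, in which each $u$ has at most $u+2$ children and each $t$ has depth at most $2\ia(t)$.
\end{lem}

\begin{proof}
By induction on $d$, the integer interval $[u,F_d(u))$ carries a tree of height at most $d$, rooted at $u$, in which each $v$ has at most $v+1$ children. For $d=0$ the interval is $\{u\}$. The interval $[u,F_{d+1}(u))$ consists of $u$ followed by $u+1$ consecutive intervals of the form $[v,F_d(v))$, and we make their roots the children of $u$.

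Put $v_0=0$ and $v_{d+1}=F_d(v_d)$. Use the above tree on each $[v_d,v_{d+1})$, and let $\pi(v_{d+1})=v_d$. Elements of $[v_d,v_{d+1})$ have depth at most $2d$. Since $v_d\geq d$, for $d=\ia(t)$ we have $t<F_d(d)\leq v_{d+1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-gap}(i)]
Assume that $s=1$. The first inequality is Proposition \ref{prop-kraft}. By \eqref{eq-layers}, $|L_n|\geq c2^n$. So for some constant $b'$ we can compute prefix-free sets $E_m$ of exactly $2^m$ strings, each of cost at most $m+b'$.

For each $t\in\omega$ we keep a \emph{stock} of strings. Initially stock $0$ is $E_3$, and the others are empty. To withdraw a string from an empty stock $t>0$, first withdraw a string $\sigma$ from stock $\pi(t)$ and fill stock $t$ with $\{\sigma\tau:\tau\in E_{t-\pi(t)}\}$. Whenever a string $p$ enters $\dom(U)$, withdraw a string from stock $|p|$ and make it a program for $U(p)$. The programs and the strings in stock always form a prefix-free set. By Lemma \ref{lem-tree}, a string in stock $t$ has cost at most $t+3+b'(2\ia(t)+1)$. So it suffices to show that stock $0$ meets all demands.

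Consider any finite initial part of the enumeration of $\dom(U)$. Let $q_u$ be the number of its strings of length $u$, and let $n_u$ be the total number of withdrawals from stock $u$ that it calls for. Only finitely many $n_u$ are nonzero, and
\[
n_u=q_u+\sum_{\pi(t)=u}\lceil2^{u-t}n_t\rceil\leq q_u+(u+2)+\sum_{\pi(t)=u}2^{u-t}n_t.
\]
Multiply by $2^{-u}$, sum over $u$, and cancel $\sum_{t\geq1}2^{-t}n_t$. This gives
\[
n_0\leq\sum_u2^{-u}q_u+\sum_u(u+2)2^{-u}\leq1+6<|E_3|.\qedhere
\]
\end{proof}

\subsection{A length function for the lower bound}

We define certain finite intervals of integers, called \emph{blocks}, by recursion on their \emph{rank}.

\begin{itemize}
\item The block of rank $0$ starting at $u$ is $[u,2u+1)$.
\item The block of rank $d+1$ starting at $u$ is the union of $2^{4u}+1$ consecutive \emph{segments}, the first of which starts at $u$. The segment starting at $j$ consists of $[j,2j)$ followed by consecutive blocks of rank $d$, one for each set $S\subseteq\{0,1\}^j$ with $\lambda(S)\leq2^{-3u}$, in a fixed computable order. These blocks of rank $d$ are the \emph{children} of the block of rank $d+1$. The child belonging to $j$ and $S$ has \emph{label} $(j,S)$.
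\end{itemize}

Let $u_1=4$, and for $D\geq1$ let $I_D=[u_D,u_{D+1})$ be the block of rank $D$ starting at $u_D$. From now on, a block means one of the $I_D$ or one of their descendants. Distinct blocks have distinct starting points, every block $[u,v)$ has $v>2u$, and $u_D\geq D$.

\begin{dfn}
A string $\tau$ is \emph{forbidden} if there are a block starting at some $u$, a child $J$ of it with label $(j,S)$, and a string $\sigma$ with $|\sigma|\leq u$, such that
\[
|\sigma\tau|\in J\qquad\text{and}\qquad(\sigma\tau)\upto j\in S.
\]
\end{dfn}

In this situation $|\tau|\geq2j-u\geq u\geq4$. So it is decidable whether a string is forbidden, and single bits are not forbidden. Let $g(\tau)$ be the least number of nonempty, non-forbidden strings whose concatenation is $\tau$, with $g(\epsilon)=0$. Then $g$ is computable and sub-additive, and $g(\tau)\leq|\tau|$. For the rest of the proof, put
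\begin{equation}\label{eq-ell}
\ell(\tau)=\max_{\rho\preceq\tau}\bigl(|\rho|+g(\rho)\bigr)+\bigl(1-2^{-|\tau|}\bigr).
\end{equation}

\begin{lem}\label{lem-glf}
The function \eqref{eq-ell} is a sub-additive g.l.f.\ of exact growth rate $1$.
\end{lem}

\begin{proof}
The first term of \eqref{eq-ell} is non-decreasing along prefixes. It is sub-additive because a prefix of $\sigma\tau$ is either a prefix of $\sigma$ or of the form $\sigma\rho$ with $\rho\preceq\tau$. The second term is strictly increasing and sub-additive. Since $\ell(\tau)\geq|\tau|$, we have $N_\ell(t)\leq2^{t+1}$.

Fix $n$. We estimate the proportion of $\tau\in\{0,1\}^n$ that have a forbidden prefix of length at least $n/2$. Fix the parent block in the definition, starting at $u$, and the length $k\leq u$ of $\sigma$. The child $J$ must meet $[n/2+k,n+k]$. At most two children do so. Otherwise some child $[u',v')$ would satisfy $n/2+k<u'$ and $v'\leq n+k$, contrary to $v'>2u'$. For a child labelled $(j,S)$, the string $\tau$ must begin with the last $j-k$ bits of a member of $S$. This holds for a proportion of at most $|S|2^{k-j}\leq2^{k-3u}$. The total proportion is therefore at most
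\[
\sum_{u\geq4}\sum_{k\leq u}2\cdot2^{k-3u}<\frac12.
\]
For each remaining $\tau$, a prefix $\rho$ of length at least $n/2$ has $g(\rho)\leq1$, and a shorter one has $|\rho|+g(\rho)\leq2|\rho|\leq n$. So $\ell(\tau)\leq n+2$, and $N_\ell(n+2)\geq2^{n-1}$.
\end{proof}

\begin{lem}\label{lem-parse}
Let $J_0,\ldots,J_D$ be blocks such that $J_i$ is a child of $J_{i-1}$ with label $(j_i,S_i)$ for $1\leq i\leq D$. If $|\tau|\in J_D$ and $\tau\upto j_i\in S_i$ for all these $i$, then $g(\tau)>D$.
\end{lem}

\begin{proof}
Take a factorization of $\tau$ into nonempty, non-forbidden strings, and let $e_i$ be the total length of the first $i$ factors. We have $e_0=0<\min J_0$. Suppose that $1\leq i\leq D$ and $e_{i-1}<\min J_{i-1}$. Then $e_{i-1}<|\tau|$, so there is an $i$-th factor. If $e_i\geq\min J_i$, then $e_i\in J_i$, because $e_i\leq|\tau|\in J_i$. The $i$-th factor is then forbidden, as witnessed by $\sigma=\tau\upto e_{i-1}$. Hence $e_i<\min J_i$. By induction, $e_D<\min J_D\leq|\tau|$.
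\end{proof}

\begin{lem}\label{lem-size}
$\ia(u_{D+1})\leq4D+O(1)$.
\end{lem}

\begin{proof}
Write the block of rank $d$ starting at $u\geq1$ as $[u,G_d(u))$. Fix $k_0\geq2$ with $F_{k_0}(x)\geq2^{2^x}+2^{4x}+1$ for all $x$. If $x\geq1$ and $m,y\leq F_k(x)$, then
\[
F_k^{\,m}(y)\leq F_{k+1}(F_k(x))\leq F_{k+1}^{\,2}(x)\leq F_{k+2}(x).
\]
Suppose that $G_d\leq F_k$ with $k\geq k_0$. A segment $[j,j')$ of a block of rank $d+1$ then has $j'\leq F_k^{\,2^{2^j}}(2j)\leq F_{k+2}(j)$. Hence $G_{d+1}(u)\leq F_{k+2}^{\,2^{4u}+1}(u)\leq F_{k+4}(u)$. As $G_0\leq F_{k_0}$, we get $G_d\leq F_{k_0+4d}$ for all $d$. With $k=k_0+4D$, it follows that $u_{D+1}\leq F_k^{\,D}(4)<F_{k+1}(k+1)$.
\end{proof}

\subsection{The lower bound}

We now play an allocation game against $U$. The strategy makes small requests and then larger ones, for which the partly occupied space is useless. This general idea goes back to G\'acs's separation of monotone and a priori complexity \cite{Gac83}, which also gave an inverse Ackermann lower bound, later improved by Day \cite{Day11}. In our game, $U$ must either open many new cylinders or use programs that are expensive by Lemma \ref{lem-parse}.

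\begin{lem}\label{lem-game}
Uniformly in $D\geq1$, we can enumerate a finite set $R_D$ of pairs $(r,x)$ with $r\in I_D$ such that $\sum_{(r,x)\in R_D}2^{-r}\leq6\cdot2^{-D}$ and $\Kl(x)>r$ for some $(r,x)\in R_D$.
\end{lem}

\begin{proof}
To \emph{request $r$} means the following. Take the next unused string $x$ of the form $\langle D,i\rangle$, enumerate $(r,x)$ into $R_D$, and wait for a $\tau$ with $U(\tau)=x$ and $\ell(\tau)\leq r$. The first such $\tau$ found is the \emph{answer}, and $2^{-r}$ is the \emph{size} of the request. Let $P$ be the current set of answers. Different requests have incomparable answers. Let $P[j]$ be the set of strings of length $j$ comparable with some member of $P$. This set grows with $P$, and $\llb P[j']\rrb\subseteq\llb P[j]\rrb$ for $j\leq j'$.

\smallskip
\emph{The strategy.} Each block has a procedure, and we run the procedure of $I_D$. A block of rank $0$ starting at $u$ requests $2u$ again and again. A block of positive rank starting at $u$ visits its segments from right to left. On entering a segment $[j,j')$, it records the current value $P_0$ of $P$ and acts as follows.
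\begin{enumerate}[(a)]
\item If $\lambda(P_0[j])-\lambda(P_0[j'])\geq2^{-4u}$, it leaves the segment at once.
\item Otherwise it \emph{plays} the segment. Let $S=P[j]\setminus P_0[j]$, which is initially empty. As long as $\lambda(S)\leq2^{-3u}$, it runs the procedure of the child labelled $(j,S)$. Whenever $S$ changes, it aborts that procedure and continues with the new $S$. Once $\lambda(S)>2^{-3u}$, it leaves the segment.
\end{enumerate}
After each answer, the running procedures update their sets $S$, beginning with the outermost. Since $S$ only grows within a segment, no procedure is started twice.

No procedure runs out of segments. Indeed, compare $\lambda(P[j'])$ on entering $[j,j')$ with $\lambda(P[j])$ on leaving it. The latter is the entry value for the next segment. The increase is at least $2^{-4u}$ in case (a) and more than $2^{-3u}$ in case (b). So at most $2^{4u}$ of the $2^{4u}+1$ segments are ever left. Likewise, fewer than $2^{3u}$ played segments are left, and so at most $2^{3u}$ segments are played.

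Thus every answer is followed by a new request. The answers are distinct and have length less than $u_{D+1}$, so some request $(r,x)$ is never answered. It is the last one, it satisfies $\Kl(x)>r$, and its size is at most $2^{-D}$.

\smallskip
\emph{The total size.} The requests $r$ whose answers $\tau$ have $|\tau|\leq r-D$ have total size at most $2^{-D}\sum_{\tau\in\dom(U)}2^{-|\tau|}\leq2^{-D}$.

Consider any other answered request $r$, with answer $\tau$. Let $I_D=J_0,J_1,\ldots,J_D$ be the blocks whose procedures were running when it was made, with labels $(j_i,S_i)$ for $i\geq1$. We have $r=2\min J_D$ and $\min J_D\geq D$. Since $r-D<|\tau|\leq r$, it follows that $|\tau|\in J_D$. Also $g(\tau)\leq\ell(\tau)-|\tau|<D$. By Lemma \ref{lem-parse}, $\tau\upto j_i\notin S_i$ for some $i\geq1$. Choose one such $i$, and charge the request to the segment of $J_{i-1}$ that contains $J_i$.

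Fix a played segment $[j,j')$ of a block starting at $u$, with recorded set $P_0$. The answers $\tau$ to the requests charged to it satisfy $j\leq|\tau|<j'$. They are of two kinds.

Suppose first that $\tau\upto j\in P_0[j]$. As $\tau$ is incomparable with every member of $P_0$, no extension of $\tau$ lies in $P_0[j']$. So the cylinders of these answers are disjoint subsets of $\llb P_0[j]\rrb\setminus\llb P_0[j']\rrb$. This set has measure less than $2^{-4u}$, because the segment is played. Since $2^{-r}\leq2^{-|\tau|}$, these requests have total size at most $2^{-4u}$.

Suppose next that $\tau\upto j\notin P_0[j]$. As $\tau\upto j$ is not in the current $S$ either, the answer adds a new element to $P[j]$. This happens at most $2^j$ times. Each request made in the segment has $r\geq4j$, so these requests have total size at most $2^{-3j}$.

The segments of the block starting at $u$ are therefore charged at most
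\[
2^{3u}\cdot2^{-4u}+\sum_{j\geq u}2^{-3j}\leq2\cdot2^{-u}.
\]
The blocks inside $I_D$ have distinct starting points $u\geq D$, so all charges add up to at most $4\cdot2^{-D}$. The total size of all requests is thus at most $6\cdot2^{-D}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-gap}(ii)]
By Lemma \ref{lem-glf}, the function \eqref{eq-ell} is a sub-additive g.l.f.\ of exact growth rate $1$. Apply the KC theorem to the pairs $(r-D+2\lceil\log D\rceil,x)$ with $D\geq1$ and $(r,x)\in R_D$. This is possible because $\sum_D6/D^2<\infty$. For each $D$, choose $(r_D,x_D)\in R_D$ with $\Kl(x_D)>r_D$. The strings $x_D$ are distinct, and
\[
K(x_D)\leq r_D-D+2\log D+O(1).
\]
So $\Kl(x_D)-K(x_D)\geq D-2\log D-O(1)$. For large $D$ we also have $K(x_D)\leq r_D<u_{D+1}$, and hence $\ia(K(x_D))\leq4D+O(1)$ by Lemma \ref{lem-size}. The required inequality follows for all large $D$.
\end{proof}

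Combining Theorem \ref{thm-gap}(ii) with Theorems \ref{thm-main} and \ref{thm-atoms}, we see that continuity cannot be dropped from the main theorem.

\begin{cor}
There is a sub-additive g.l.f.\ for which \eqref{eq-LS}, with $s=1$, holds for every continuous computable measure and fails for some computable measure.
\end{cor}

Exact growth is thus necessary but not sufficient for $s\Kl=K+O(1)$, while Proposition \ref{prop-cover} gives a sufficient condition.

\begin{que}
Is there a purely combinatorial condition on a sub-additive g.l.f.\ $\ell$ that is equivalent to $s\Kl=K+O(1)$?
\end{que}

\end{document}
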